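# An Elementary Proof of Duality in Two-stage Adaptive Linear Optimization

Claude

*Autonomous unpublished manuscript*

In this paper we give a short, self-contained proof of the duality theorem of Bertsimas and de Ruiter. The theorem concerns two-stage adaptive linear models with fixed recourse, continuous wait-and-see decisions and a nonempty polyhedral uncertainty set in the nonnegative orthant. It states that such a model and its dualized formulation have the same feasible and optimal here-and-now decisions. The original proof invokes linear programming duality twice, and then analyzes an epigraph variable and an optimal adaptive policy. We avoid all of these steps. Both directions follow by comparing coefficients in one classical multiplier lemma, which we prove by a direct induction. The whole argument uses only arithmetic and inequalities.

*Key words*: adaptive optimization; dualized formulation; Farkas' lemma; elementary proofs

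## 1. Introduction

In a two-stage adaptive model, a *here-and-now* decision is acceptable if every scenario in an uncertainty set can be answered by some *wait-and-see* decision (Ben-Tal et al. 2004). Bertsimas and de Ruiter (2016) studied linear models with fixed, continuous recourse and a nonempty polyhedral uncertainty set. They showed that each such model is equivalent to a second one, in which the recourse matrix and the matrix of the uncertainty set trade places. They used this dualized formulation to speed up the computation of affine policies. It has since been used to verify feasibility in decomposition algorithms (Bertsimas and Shtern 2018).

The proofs that we know of proceed by successive dualization. Bertsimas and de Ruiter (2016) apply linear programming duality to the wait-and-see decisions and then to the uncertain parameters. Most of their proof is spent turning the resulting min-max-min problem into the stated model. De Ruiter et al. (2023) follow a similar strategy for nonlinear recourse, using Lagrangian duality and conjugate functions. The bilinear problem that arises between the two dualizations is well known. Kellner (2015, Theorem 3.1) derives a feasibility version of it from Farkas' lemma to characterize containment of projected polyhedra, and Zhen et al. (2022) turn bilinear problems back into two-stage models. All of these arguments take a duality theorem or a theorem of the alternative as given.

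We give a proof that is shorter than the original and takes no such theorem as given. Our contributions are the following:

1. We prove both directions of the theorem by the same three steps: take a nonnegative combination of the constraints, apply a multiplier lemma, and compare coefficients. No optimal values or optimal policies appear.

2. We prove the lemma, which is the affine form of Farkas' lemma, by a single induction. The induction is adapted from the one that Bartl (2012) gives for homogeneous systems. Running it on affine subspaces removes the usual passage from homogeneous to inhomogeneous systems.

The theorem and the lemma are both known, and our contribution is the simplified route. We keep the hypotheses of the original theorem. In particular, the uncertainty set may be unbounded, the here-and-now decisions may be integer, and complete recourse is not assumed.

Section 2 states and proves the theorem. Section 3 compares the proof with earlier ones and discusses the assumptions. Section 4 concludes.

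**Notation.** Inequalities between vectors hold entry by entry, and $e$ is the all-ones vector. An affine function is a linear function plus a constant. An affine subspace is a translate of a linear subspace. An empty sum equals zero.

## 2. Equivalence of the Two Formulations

We recall the primal model in Section 2.1. Section 2.2 contains the dualized model and the entire proof.

### 2.1. The Primal Formulation

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times k}$, $R\in\mathbb R^{m\times L}$, $D\in\mathbb R^{p\times L}$, $c\in\mathbb R^n$, $r\in\mathbb R^m$ and $d\in\mathbb R^p$, and let $\mathcal X$ be any subset of $\mathbb R^n$. The uncertainty set is

$$\mathcal U=\{\zeta\ge 0:\ D\zeta\le d\}. \tag{1}$$

With here-and-now decision $x$ and wait-and-see decision $y\in\mathbb R^k$, the primal model is

$$
\begin{aligned}
\min_{x\in\mathcal X}\quad & c^\top x\\
\text{s.t.}\quad & \forall \zeta\in\mathcal U:\ \exists y\ge 0:\ Ax+By\ge R\zeta+r .
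\end{aligned}
\tag{2}
$$

### 2.2. The Dualized Formulation

**Theorem 1** (Bertsimas and de Ruiter 2016, Theorem 1). *Suppose that the set $\mathcal U$ in (1) is nonempty, and let $\mathcal V=\{w\ge 0:\ B^\top w\le 0,\ e^\top w=1\}$. Then (2) and*

$$
\begin{aligned}
\min_{x\in\mathcal X}\quad & c^\top x\\
\text{s.t.}\quad & \forall w\in\mathcal V:\ \exists \lambda\ge 0:\
\begin{cases}
w^\top(Ax-r)-d^\top\lambda\ge 0\\
D^\top\lambda\ge R^\top w
\end{cases}
\end{aligned}
\tag{3}
$$

*have the same feasible decisions $x$ and the same optimal decisions $x$.*

We first prove a multiplier lemma and then apply it once in each direction. The lemma is the classical affine form of Farkas' lemma, see Schrijver (1986, Corollary 7.1h). Our induction either drops the last constraint or projects onto its hyperplane. This is the scheme of Bartl (2012) for the homogeneous lemma, formalized by Dvorak and Kolmogorov (2024). Earlier inductive proofs are in Gale (1960) and Komornik (1998). The ingredient we add for affine functions is the crossing point $s$ below.

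**Lemma 1.** *Let $f,g_1,\dots,g_q$ be affine functions on an affine subspace $E\subseteq\mathbb R^N$. Suppose that*

$$P=\{z\in E:\ g_1(z)\le 0,\dots,g_q(z)\le 0\}$$

*is nonempty and that $f\le 0$ on $P$. Then there are $\mu_1,\dots,\mu_q\ge 0$ such that $f\le\sum_{i=1}^q\mu_i g_i$ on all of $E$.*

*Proof.* We use induction on $q$, for all $E$ at once. If $q=0$, then $P=E$ and there is nothing to prove. For $q\ge1$, let $P'\supseteq P$ be the subset of $E$ defined by the first $q-1$ inequalities. If $f\le0$ on $P'$, apply the induction hypothesis and take $\mu_q=0$.

Otherwise, pick $a\in P'$ with $f(a)>0$. Then $a\notin P$, so $g_q(a)>0$. The segment from $a$ to a point of $P$ lies in $P'$ and meets the affine subspace $H=\{z\in E: g_q(z)=0\}$ in a point $s$. Thus $P'\cap H$ is a nonempty subset of $P$, and the induction hypothesis on $H$ gives $\mu_1,\dots,\mu_{q-1}\ge0$ such that

$$h:=f-\sum_{i<q}\mu_i g_i\quad\text{satisfies}\quad h\le 0\ \text{ on } H .$$

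Since $h(a)\ge f(a)>0\ge h(s)$, the number $\mu_q:=\big(h(a)-h(s)\big)/g_q(a)$ is positive. For any $z\in E$, the point

$$z'=z-\frac{g_q(z)}{g_q(a)}\,(a-s)$$

lies in $H$. Hence $0\ge h(z')=h(z)-\mu_q g_q(z)$, which is the claim. $\square$

If one affine function is at most another on all of $\mathbb R^N$, then their linear parts coincide, because a nonconstant affine function takes both signs. This lets us compare coefficients when $E=\mathbb R^N$.

*Proof of Theorem 1.* The objectives agree, so it suffices to compare feasibility. Fix $x\in\mathcal X$ and put $b=Ax-r$.

Let $x$ be feasible for (2), and fix $w\in\mathcal V$. For each $\zeta\in\mathcal U$, the vector $y$ supplied by (2) gives

$$w^\top(R\zeta-b)\le y^\top B^\top w\le 0 .$$

By Lemma 1, applied to the inequalities that define the nonempty set $\mathcal U$, there are $\lambda,\sigma\ge0$ with

$$w^\top(R\zeta-b)\le \lambda^\top(D\zeta-d)-\sigma^\top\zeta\qquad\text{for all }\zeta\in\mathbb R^L .$$

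Setting $\zeta=0$ gives $w^\top b-d^\top\lambda\ge0$. Comparing linear parts gives $R^\top w=D^\top\lambda-\sigma\le D^\top\lambda$. So $x$ is feasible for (3).

Conversely, let $x$ be feasible for (3), and fix $\zeta\in\mathcal U$. For each $w\in\mathcal V$, the vector $\lambda$ supplied by (3) gives

$$w^\top(R\zeta-b)\le\lambda^\top(D\zeta-d)\le 0 .$$

Hence $w^\top(R\zeta-b)\le0$ on the set $\{w\ge0: B^\top w\le0\}$, which consists of $0$ and the positive multiples of points of $\mathcal V$. By Lemma 1, applied to the inequalities that define this nonempty set, there are $y,\tau\ge0$ with

$$w^\top(R\zeta-b)\le y^\top B^\top w-\tau^\top w\qquad\text{for all }w\in\mathbb R^m .$$

Comparing linear parts gives $R\zeta-b=By-\tau\le By$. So $x$ is feasible for (2). $\square$

## 3. Comparison with Earlier Proofs

### 3.1. Why is the proof simpler?

The original proof expresses feasibility through an optimal value, dualizes that value, and must then translate the result back into constraints. We work with the constraints throughout, so no translation is needed. Table 1 lists the steps that disappear. It refers to the preprint version of Bertsimas and de Ruiter (2016).

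**Table 1.** Comparing the ingredients of the two proofs of Theorem 1.

| | Original proof | Section 2.2 |
|---|---|---|
| Results used without proof | Strong duality, for $y$ and for $\zeta$ | None |
| Intermediate models | Min-max-max, min-max-min and epigraph | None |
| Adaptive policy | Chosen optimal for each $w$, then made positively homogeneous | Not used |
| Epigraph variable $\gamma$ | $\gamma\ge0$ from $w=0$, and $\gamma>0$ excluded by contradiction | Not used |
| Normalization $e^\top w=1$ | By extending the policy to a cone | By scaling one inequality |

One can also shorten the original proof by quoting Farkas' lemma for $y$, as Kellner (2015) does for containment, and quoting strong duality for $\zeta$. That argument is about as long as our deduction of Theorem 1 from Lemma 1, but it leaves the difficulty inside the quoted results. To see this, take $m=1$ and $B=0$. Then $\mathcal V=\{1\}$, and for nonempty $\mathcal U$ the theorem reads

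$$R\zeta\le b\ \text{ for all }\zeta\in\mathcal U\quad\Longleftrightarrow\quad \exists\lambda\ge0:\ D^\top\lambda\ge R^\top,\ \ d^\top\lambda\le b .$$

This is strong duality for maximizing $R\zeta$ over $\mathcal U$. Every proof of Theorem 1 must therefore import this fact or establish it.

Written out in full, the route through quoted results has three layers:

1. A proof of the homogeneous Farkas lemma, for instance by induction, or by separation together with the closedness of finitely generated cones (Kager 2022).
2. A derivation of strong duality from that lemma, see e.g. von Stengel (2022). This usually introduces an extra scalar multiplier and treats separately the cases where it is positive and zero.
3. The application to the two-stage model.

Our proof of Lemma 1 is the inductive version of the first layer with one added step, the choice of $s$. The second layer is not needed, and the same lemma serves both directions of the third.

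### 3.2. The Role of the Assumptions

Nonemptiness of $\mathcal U$ is used only in the first application of Lemma 1, and it cannot be dropped. Let all dimensions equal one, with $A=B=D=0$, $r=0$, $R=1$, $d=-1$ and $\mathcal X=\{0\}$. Then $\mathcal U$ is empty, so $x=0$ is feasible for (2). However, $\mathcal V=\{1\}$ and (3) requires $0\cdot\lambda\ge1$.

An unbounded $\mathcal U$ or an empty $\mathcal V$ needs no separate treatment. Since $x$ is fixed throughout, the proof also applies unchanged when $R$ depends on $x$, an extension noted by Bertsimas and de Ruiter (2016).

## 4. Concluding Remarks

We have proved the equivalence of the primal model (2) and the dualized model (3), for a nonempty uncertainty set of the form (1), by one induction and two comparisons of coefficients. The proof also shows why the two models mirror each other. Both assert that $w^\top(R\zeta+r-Ax)\le0$ on $\mathcal U\times\mathcal V$. The decision $y$ certifies this inequality for fixed $\zeta$, and the decision $\lambda$ certifies it for fixed $w$.
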